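# A Short Convergence Proof, with a Corrected Parameter Condition, for Multi-agent Welfare Optimization with Bit-valued Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Menon and Baras proposed a learning algorithm in which agents with finite action sets and unknown positive payoffs exchange single bits in order to minimize the sum of the payoffs. Their main theorem asserts convergence in probability to the minimizers when the exploration exponent $c$ exceeds the optimal value $W^*$, the noise $\epsilon_t$ decreases to zero with $\sum_t\epsilon_t^c=\infty$, and the interaction and communication graphs have a strongly connected union. Under these hypotheses we determine the joint actions on which the algorithm concentrates. The proof is self-contained and rests on one drift inequality. It uses no stationary distributions, spanning trees or ergodicity theorems.

The original assertion turns out to be false when the algorithm's free parameter $\beta_2>0$ is unrestricted, as a two-agent example shows. We prove it in every instance in which it is true, by giving a necessary and sufficient condition. In particular, it holds whenever $\beta_2\ge W^*$.

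## 1 Introduction

Payoff-based learning lets a group of agents optimize a common objective that none of them can evaluate. Marden, Young and Pao [1] gave such a rule, in which each agent is either content or discontent, and showed that its stochastically stable states optimize welfare in interdependent games. Menon and Baras studied this rule with decreasing noise in [2]. In [3] they let the agents broadcast their moods, and replaced interdependence by a connectivity condition on two graphs. The convergence theorem of [3] is the subject of this paper.

The argument in [3] has three layers:

- Young's theorem [4] and a computation of minimal spanning trees locate the limit of the stationary distributions at fixed noise.
- Doeblin's criterion gives weak ergodicity at decreasing noise.
- The Markov chain tree formula shows that the stationary distributions have bounded variation, so that a strong ergodicity theorem applies.

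The last two layers follow a classical route in simulated annealing [5]. Other general methods for chains with rare transitions are the multiscale estimates of Tsitsiklis [6] and the order balance equations of Connors and Kumar [7]. Recent work on the rule of [1] still relies on spanning trees [8]. The single-bit scheme of [9] has an elementary analysis, but it is a different algorithm, in which every agent hears every other. We know of no other proof or correction of the theorem in [3].

This paper makes two contributions.

1. It replaces all three layers by one drift inequality (Lemma 3.3) and a scalar recursion. No outside result is invoked.
2. It corrects the statement. The theorem in [3] allows every $\beta_2>0$, and in that generality it is false (Section 5). Under the hypotheses of [3], Theorem 1 says exactly when the conclusion holds. The choice $\beta_2=c$ always works, so the designer needs no information beyond what [3] already requires.

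Several ingredients are borrowed. Resistances are as in [4], and the argument that discontent spreads comes from [1, 3]. Comparing the cost of leaving a set with the cost of entering it is the idea behind Ellison's radius and coradius [10]. Exponential test functions are standard in drift analysis [11], and drift conditions are applied to annealing in [12]. The step specific to this paper is the test function of Lemma 3.3, whose error term cancels against the probability that some agent is discontent.

Section 2 recalls the model and states the result. Section 3 proves a convergence theorem for a class of perturbed Markov chains, and Section 4 applies it to the algorithm. Section 5 gives the counterexample. Numbered references to [3] are to its technical report version.

### Notation

The vectors of all zeros and all ones are $\mathbf 0$ and $\mathbf 1$. The joint action $(b,a_{-j})$ is $a$ with its $j$th entry replaced by $b$. For a stochastic matrix $Q$ and a set $B$, we write $Q(x,B)=\sum_{y\in B}Q(x,y)$. We set $\epsilon^\infty=0$ for $0<\epsilon<1$.

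## 2 Problem Statement and Algorithm

### 2.1 The Multi-agent Formulation

#### 2.1.1 Agent Model

Agent $i\in\{1,\dots,N\}$ has a finite action set $\mathcal A_i$ with at least two elements, and $\mathcal A=\prod_i\mathcal A_i$. After playing $b$, the agent must choose its next action from a set $\mathcal A_i(b)\subseteq\mathcal A_i$.

**Assumption 1.** Each $b\in\mathcal A_i$ belongs to $\mathcal A_i(b)$, and $\mathcal A_i$ has a cyclic ordering in which the successor of each $b$ belongs to $\mathcal A_i(b)$.

The payoff of agent $i$ is $u_i:\mathcal A\to(0,\infty)$. (The range is written $\mathbb R^+$ in [3], whose Lemma 4.2 uses strict positivity.) Put

$$W(a)=\sum_iu_i(a),\qquad W^*=\min_aW(a),\qquad \mathcal A^*=\{a:W(a)=W^*\}.$$

We also write $\underline u_i=\min_au_i(a)$ and $\underline W=\sum_i\underline u_i$.

#### 2.1.2 Interaction Model

Each $a\in\mathcal A$ determines two directed graphs on the agents. The *interaction graph* $\mathcal G_I(a)$ has the edge $(j,i)$ when $u_i(b,a_{-j})\ne u_i(a)$ for some $b\in\mathcal A_j$. The *communication graph* $\mathcal G_c(a)$ has the edge $(j,i)$ when $i$ receives the bit broadcast by $j$ while $a$ is played.

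### 2.2 The Decentralized Algorithm

Fix $c>W^*$, $\beta_1,\beta_2>0$, and a nonincreasing sequence $\epsilon_t\in(0,1]$ tending to $0$. The state at time $t$ is $X_t=(a_t,m_t)\in S=\mathcal A\times\{0,1\}^N$. An agent is *content* if its mood bit is $1$, and *discontent* otherwise. In [3] all agents start discontent; here the initial state is arbitrary.

Given $X_{t-1}=(a,m)$, the agents generate $X_t=(a',m')$ as follows, using independent random choices and $\epsilon=\epsilon_t$.

**Step 1.** Agent $i$ computes a bit $\tilde m_i$.

1. If $m_i=0$, then $\tilde m_i=0$.
2. If $i$ and all its in-neighbors in $\mathcal G_c(a)$ are content, then $\tilde m_i=1$.
3. Otherwise $\tilde m_i=1$ with probability $\epsilon^{\beta_1}$.

**Step 2.** If $\tilde m_i=0$, then $a_i'$ is uniform on $\mathcal A_i(a_i)$. If $\tilde m_i=1$, then $a_i'=a_i$ with probability $1-\epsilon^c$. With the remaining probability the agent *experiments*, choosing $a_i'$ uniformly from $\mathcal A_i(a_i)\setminus\{a_i\}$.

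**Step 3.** Agent $i$ observes $u_i(a')$.

**Step 4.** Agent $i$ computes its new mood.

1. If $\tilde m_i=1$ and $(a_i',u_i(a'))=(a_i,u_i(a))$, then $m_i'=1$.
2. If $\tilde m_i=1$ and these pairs differ, then $m_i'=1$ with probability $\epsilon^{\beta_2}$.
3. If $\tilde m_i=0$, then $m_i'=1$ with probability $\epsilon^{u_i(a')}$.

**Step 5.** Agent $i$ broadcasts $m_i'$.

### 2.3 Convergence Guarantees

A *run* is a finite sequence of possible outcomes of these steps. Each time an agent makes a rare choice, charge it the corresponding exponent:

- $\beta_1$ for setting $\tilde m_i=1$ in Step 1.3;
- $c$ for an experiment;
- $\beta_2$ for setting $m_i'=1$ in Step 4.2;
- $u_i(a')$ for setting $m_i'=1$ in Step 4.3.

The *cost* of a run is the sum of its charges. Let $R(a)$ be the least cost of a run that starts with all agents discontent and ends at $(a,\mathbf 1)$. Let $\mathcal A^\circ$ be the set of minimizers of $R$.

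**Theorem 1.** *In the setting of Sections 2.1 and 2.2, suppose that*

1. $\sum_t\epsilon_t^c=\infty$, *and*
2. $\mathcal G_c(a)\cup\mathcal G_I(a)$ *is strongly connected for each $a\in\mathcal A$.*

*Then $\mathbb P[a_t\in\mathcal A^\circ]\to1$. Moreover,*

$$\lim_{t\to\infty}\mathbb P[a_t\in\mathcal A^*]=1\tag{1}$$

*holds if and only if $\mathcal A^\circ\subseteq\mathcal A^*$. If $\beta_2>W^*-\underline W$, and in particular if $\beta_2\ge W^*$, then $\mathcal A^\circ=\mathcal A^*$ and (1) holds.*

Theorem 1 of [3] asserts (1) under conditions 1 and 2 alone. Section 5 shows that the threshold $W^*-\underline W$ cannot be lowered in general.

## 3 Perturbed Markov Chains

### 3.1 Resistances

In this section $S$ is any finite set. Let $P(\epsilon)$ be stochastic matrices on $S$ such that

$$\underline\alpha\,\epsilon^{r(x,y)}\le P_{x,y}(\epsilon)\le\overline\alpha\,\epsilon^{r(x,y)}\qquad(0<\epsilon\le 1/2),\tag{2}$$

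with constants $0<\underline\alpha\le1\le\overline\alpha$ and *resistances* $r(x,y)\in[0,\infty]$. Let $\rho(x,y)$ be the least total resistance of a path from $x$ to $y$, with $\rho(x,x)=0$. It satisfies the triangle inequality. When an argument of $\rho$ is a set, we minimize over that set.

**Assumption 2.** There are disjoint nonempty sets $C,D\subset S$ and a number $c>0$ with the following properties.

- (a) $r(x,x)=0$ for $x\in C\cup D$, and $\rho(x,y)=0$ for all $x\notin C$ and $y\in D$.
- (b) For $x\in C$, we have $r(x,y)\ge c$ for all $y\ne x$, with equality for some $y\notin C$.
- (c) For $z\in C$, we have $0<\rho(x,z)<\infty$ if $x\notin C$, and $\rho(x,z)>c$ if $x\in C\setminus\{z\}$.
- (d) $w:=\rho(D,C)<c$.

Note that $w>0$ by (c). Put $C^\circ=\{z\in C:\rho(D,z)=w\}$.

**Theorem 2.** *Suppose that (2) and Assumption 2 hold. Let $\epsilon_t$ be nonincreasing with $\epsilon_t\to0$ and $\sum_t\epsilon_t^c=\infty$, and let a Markov chain move from $X_{t-1}$ to $X_t$ according to $P(\epsilon_t)$. Then $\mathbb P[X_t\in C^\circ]\to1$, and $\limsup_t\mathbb P[X_t=z]>0$ for each $z\in C^\circ$.*

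### 3.2 Estimates for the Nonhomogeneous Chain

The first lemma is well known; see, for example, [13].

**Lemma 3.1.** *Let $Z_k\ge0$ satisfy $Z_{k+1}\le(1-\gamma_k)Z_k+o(\gamma_k)+s_k$, where $\gamma_k\in(0,1]$, $\sum\gamma_k=\infty$, $s_k\ge0$ and $\sum s_k<\infty$. Then $Z_k\to0$.*

*Proof.* Fix $\theta>0$. For large $k$ we have $Z_{k+1}-\theta\le(1-\gamma_k)(Z_k-\theta)+s_k$. Iterate from a large index $l$. Since $\prod_{k\ge l}(1-\gamma_k)=0$, we get $\limsup Z_k\le\theta+\sum_{k\ge l}s_k$. Let $l\to\infty$ and $\theta\to0$. ∎

We observe the chain once every $L=|S|$ steps. Fix $t_0\in\{0,\dots,L-1\}$ and set

$$Y_k=X_{t_0+kL},\qquad e_k=\epsilon_{t_0+kL+1},\qquad s_k=e_k^w-e_{k+1}^w,\qquad n_k=\mathbb P[Y_k\notin C].$$

Let $Q_k$ be the transition matrix from $Y_k$ to $Y_{k+1}$. The first of its $L$ steps has noise $e_k$, and all have noise in $[e_{k+1},e_k]$. Monotonicity gives $\sum e_k^c=\infty$, $s_k\ge0$ and $\sum s_k<\infty$. All estimates below are for sufficiently large $k$.

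**Lemma 3.2.** *With $K=(|S|\overline\alpha)^L$ and $\delta=\underline\alpha^L$,*

$$Q_k(x,y)\le Ke_k^{\rho(x,y)}\qquad(x,y\in S),\tag{3}$$

$$Q_k(x,D)\ge\delta\quad(x\notin C),\qquad Q_k(x,D)\ge\delta e_k^c\quad(x\in C),\tag{4}$$

$$Q_k(x,z)\ge\delta e_{k+1}^w\ge\delta e_k^w-s_k\qquad(x\notin C,\ z\in C^\circ).\tag{5}$$

*Proof.* For (3), apply the upper bound in (2) along each path of length $L$ and sum.

For each lower bound, one path suffices. Least-resistance paths can be taken to have fewer than $L$ steps. A path ending in $C\cup D$ can be padded to length $L$ with loops of zero resistance. From $x\notin C$, Assumption 2(a) gives a path of resistance $0$ to $D$, and a path of resistance at most $w$ to $z\in C^\circ$. From $x\in C$, first take the step of resistance $c$ given by Assumption 2(b), at noise $e_k$, and then go to $D$ at zero resistance. ∎

The next lemma is the main step. Its test function measures how easily a given set $B$ can be reached.

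**Lemma 3.3.** *Let $B\subseteq C$ be nonempty, $v=\rho(D,B)$ and $b_k=\mathbb P[Y_k\in B]$. There are a constant $M\ge1$ and numbers $F_k\ge0$ such that $F_k-b_k\to0$ and*

$$F_{k+1}\le F_k-\delta e_k^c\,b_k+\delta(Me_k)^v\,n_k+o(e_k^c).\tag{6}$$

*Proof.* Let $U(x)=\rho(x,B)$. By Assumption 2, $U$ is finite and vanishes exactly on $B$. Also $U\le v$ outside $C$, $U=v>0$ on $D$, and $U>c$ on $C\setminus B$.

Let $\eta$ be the least positive difference between two values of $U$. Choose $M\ge1$ with $|S|KM^{-\eta}\le\delta$, and define

$$f_k(x)=(Me_k)^{U(x)},\qquad F_k=\mathbb E f_k(Y_k).$$

The functions $f_k$ decrease to the indicator of $B$. Hence $F_k-b_k\to0$, and

$$F_{k+1}\le F_k+\mathbb E\Delta_k(Y_k),\qquad\text{where }\ \Delta_k(x)=\sum_yQ_k(x,y)\big(f_k(y)-f_k(x)\big).$$

Once $Me_k<1$, a term of this sum can be positive only if $U(y)<U(x)$. In that case (3) and $\rho(x,y)\ge U(x)-U(y)$ give

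$$Q_k(x,y)f_k(y)\le KM^{U(y)-U(x)}f_k(x)\le\frac{\delta}{|S|}f_k(x).$$

So the positive terms total at most $\delta f_k(x)$. Using (4) for the terms with $y\in D$, we obtain three bounds.

- If $x\notin C$, then $f_k(x)\ge(Me_k)^v$, and so $\Delta_k(x)\le\delta f_k(x)+\delta\big((Me_k)^v-f_k(x)\big)=\delta(Me_k)^v$.
- If $x\in B$, no term is positive, and so $\Delta_k(x)\le\delta e_k^c\big((Me_k)^v-1\big)=-\delta e_k^c+o(e_k^c)$.
- If $x\in C\setminus B$, then $\Delta_k(x)\le\delta f_k(x)=o(e_k^c)$, because $U(x)>c$.

Averaging over $Y_k$ gives (6). ∎

### 3.3 Proof of Theorem 2

By (3) and Assumption 2(b), $1-Q_k(x,x)=O(e_k^c)$ for $x\in C$. Together with (5), this gives

$$n_{k+1}\le n_k-\delta e_k^w\,n_k+O(e_k^c)+s_k.\tag{7}$$

Since $w<c$, Lemma 3.1 with $\gamma_k=\delta e_k^w$ shows that $n_k\to0$.

Next suppose that $B=C\setminus C^\circ$ is nonempty, and apply Lemma 3.3 to it. Here $v>w$, so $g_k=M^ve_k^{v-w}$ decreases to $0$. Put $Z_k=F_k+g_kn_k$, so that $Z_k-b_k\to0$. Add $g_k$ times (7) to (6). The terms $\pm\delta(Me_k)^vn_k$ cancel, leaving

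$$Z_{k+1}\le(1-\delta e_k^c)Z_k+o(e_k^c)+s_k.$$

Lemma 3.1 gives $Z_k\to0$, and hence $b_k\to0$. Whether or not $B$ is empty, we conclude that $\mathbb P[Y_k\in C^\circ]\to1$. This holds for each of the $L$ values of $t_0$, which proves the first claim.

For the second claim, suppose that $z\in C^\circ$ and $p_k=\mathbb P[Y_k=z]\to0$. Then (5) and $1-Q_k(z,z)=O(e_k^c)$ give

$$p_{k+1}\ge p_k+\delta e_k^w\,n_k-o(e_k^c)-s_k.$$

Apply Lemma 3.3 with $B=C$, for which $v=w$ and $b_k\to1$. The numbers $H_k=F_k-M^wp_k$ then satisfy

$$H_{k+1}\le H_k-\delta e_k^c+o(e_k^c)+M^ws_k.$$

Thus $H_k\to-\infty$, which contradicts $H_k\ge-M^w$. ∎

## 4 Analysis of the Algorithm

Let $P(\epsilon)$ be the transition matrix of the algorithm at noise $\epsilon$. One iteration has finitely many outcomes. The probability of each is the product of a positive constant, factors $1-\epsilon^{\lambda}$ with $\lambda>0$, and $\epsilon$ raised to the cost of the outcome. Hence (2) holds, with $r(x,y)$ the least cost of an iteration leading from $x$ to $y$, or $\infty$ if there is none. Set

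$$C=\mathcal A\times\{\mathbf 1\},\qquad D=\mathcal A\times\{\mathbf 0\}.$$

Then $R(a)=\rho(D,(a,\mathbf 1))$ and $C^\circ=\mathcal A^\circ\times\{\mathbf 1\}$.

### 4.1 Resistances of the Algorithm

**Lemma 4.1.** *For each $a\in\mathcal A$,*

$$\min\{W(a),\ \underline W+\beta_2\}\ \le\ \sum_i\min\{u_i(a),\ \underline u_i+\beta_2\}\ \le\ R(a)\ \le\ W(a).\tag{8}$$

*Proof.* From $(a,\mathbf 0)$, all agents can repeat their actions and become content, at cost $W(a)$. This gives the last inequality.

For the middle one, take any run from $D$ to $(a,\mathbf 1)$. Agent $i$ executes Step 4.3 in the first iteration; consider the last iteration in which it does so. The agent is content from then on, since otherwise it would execute Step 4.3 again or finish discontent. If its payoff in that iteration is $u_i(a)$, it is charged $u_i(a)$. If not, it is charged at least $\underline u_i$, and a later change of payoff costs it a further $\beta_2$ in Step 4.2. Now sum over $i$.

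For the first inequality, either every summand equals $u_i(a)$, or some summand equals $\underline u_i+\beta_2$. In the latter case the sum is at least $\underline W+\beta_2$. ∎

**Lemma 4.2.** *If $\mathcal G_c(a)\cup\mathcal G_I(a)$ is strongly connected for each $a$, then Assumption 2 holds.*

*Proof.* (a) Call an iteration *free* if its cost is zero. From any state there is a free iteration in which the discontent agents take any prescribed admissible actions and the others repeat theirs. No free iteration makes a discontent agent content. This gives $r(x,x)=0$ on $C\cup D$. By Assumption 1, it also gives $\rho(x,y)=0$ for $x,y\in D$.

It remains to show that, from a state $(a,m)\notin C\cup D$, free iterations can enlarge the set of discontent agents. Strong connectivity provides an edge $(j,i)$ with $m_j=0$ and $m_i=1$.

- If the edge is in $\mathcal G_c(a)$, one free iteration makes $i$ discontent through Steps 1.3 and 4.3.
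- If it is in $\mathcal G_I(a)$, choose $b$ with $u_i(b,a_{-j})\ne u_i(a)$. By Assumption 1, agent $j$ can move to $b$ through free iterations while all others repeat their actions. In one of these iterations the payoff of $i$ changes, and Step 4.2 or 4.3 leaves $i$ discontent.

(b) From a state in $C$, every $\tilde m_i$ equals $1$, so the state changes only if some agent experiments. If exactly one agent experiments and all agents executing Step 4.2 become discontent, the chain leaves $C$ at cost $c$.

(c) A discontent agent can become content only by paying a positive charge in Step 4.3. So $\rho(x,z)>0$ for $x\notin C$ and $z\in C$. Finiteness follows from (a) and (8). A run between distinct states of $C$ contains an experiment. The experimenting agent either pays $\beta_2$ at once, or becomes discontent and later pays in Step 4.3. Either way the cost exceeds $c$.

(d) By (8), $w=\min_aR(a)\le W^*<c$. ∎

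### 4.2 Proof of Theorem 1

By Lemma 4.2, Theorem 2 applies. It gives $\mathbb P[a_t\in\mathcal A^\circ]\to1$, and $\limsup_t\mathbb P[a_t=a]>0$ for each $a\in\mathcal A^\circ$. Therefore (1) holds exactly when $\mathcal A^\circ\subseteq\mathcal A^*$.

If $\underline W+\beta_2>W^*$, then (8) shows that $R=W^*$ on $\mathcal A^*$ and $R>W^*$ elsewhere. Hence $\mathcal A^\circ=\mathcal A^*$. ∎

## 5 A Counterexample and Conclusions

Consider two agents with action sets $\{0,1\}$, no restrictions on moves, and no communication. The payoffs are given in Table 1, where $h>1$.

*Table 1: The payoffs $(u_1,u_2)$.*

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $(1,\,2h)$ | $(2h,\,1)$ |
| $a_1=1$ | $(h,\,h)$ | $(2h,\,2h)$ |

At every joint action, a switch by either agent changes the other's payoff. So each $\mathcal G_I(a)$ is strongly connected. We have $\mathcal A^*=\{(1,0)\}$, $W^*=2h$ and $\underline W=2$. Take any $c>2h$, any $\beta_1>0$, and $\epsilon_t=(t+1)^{-1/c}$. All hypotheses of Theorem 1 of [3] are then satisfied.

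Start with both agents discontent at $(0,0)$. In the first iteration, both repeat their actions and only agent 1 becomes content, at cost $1$. In the second, agent 2 switches and becomes content at cost $1$, while agent 1 repeats its action and stays content at cost $\beta_2$. This run and (8) give

$$R(0,1)\le2+\beta_2,\qquad R(1,0)\ge\min\{2h,\ 2+2\beta_2\}.$$

If $0<\beta_2<2h-2=W^*-\underline W$, then $R(1,0)>R(0,1)$. Theorem 1 now yields

$$\lim_{t\to\infty}\mathbb P[a_t\in\mathcal A^*]=0.$$

For instance, this happens for $h=2$ and the value $\beta_2=0.5$ used in the simulations of [3]. Since $h$ is arbitrary, no fixed $\beta_2$ works for all payoffs.

If $\beta_2=2h-2$, then (8) gives $R\ge2h$ everywhere. Hence $(0,1)\in\mathcal A^\circ\setminus\mathcal A^*$, and (1) again fails. So the strict inequality $\beta_2>W^*-\underline W$ in Theorem 1 cannot be relaxed in general.

The error in [3] is equation (12) of its Lemma 4.3, which in our notation reads $R=W$. It overlooks that an agent can become content at a small payoff and then remain content at a much larger one, paying only $\beta_2$.

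One can also repair the algorithm rather than restrict its parameter. Replace the exponent in Step 4.2 by

$$\beta_2+\max\{0,\ u_i(a')-u_i(a)\}.$$

The second summand alone is suggested in Section 5 of [3] as a way to tune performance. The bound $R\le W$ is unaffected, and so is the proof of Lemma 4.2, which uses only that this exponent is positive. In the proof of Lemma 4.1, each agent now pays for every increase in its payoff after its last execution of Step 4.3. Its charges therefore total at least its final payoff, and $R=W$. For this modified rule, conditions 1 and 2 imply (1) for all $\beta_1,\beta_2>0$.

The question raised in [3] of how the two graphs affect the speed of convergence is not addressed here. The constants in Lemma 3.2 are too crude for that purpose.
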